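# A short proof for finding *s*-useless edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

An edge of a directed graph is *s*-useless if no simple path from the source *s* uses it. Biedl, Brejová and Vinař showed that all such edges can be found in $O(m\log n)$ time. We give a short, self-contained proof. After one depth-first search, we run a Floyd–Warshall recurrence in which each round changes only one interval of an array. We also give a short proof of their second theorem: in a planar embedding with the sink on the outer face and no clockwise cycles, one can test in linear time whether a given edge lies on a simple path from the source to the sink.

## 1 Background

Before computing a maximum flow, one may wish to discard edges that no choice of capacities makes necessary. Let $G=(V,E)$ be a directed graph with $n$ vertices, $m$ edges, a source $s$ and a sink $t$. We assume that there are no isolated vertices, so $n\le 2m$. Paths are directed and may consist of a single vertex. They may repeat vertices unless they are called simple.

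**Definition 1** *An edge is* useful *if it lies on a simple path from $s$ to $t$, and* useless *otherwise. It is* $s$-useful *if it is the last edge of a simple path from $s$, and* $s$-useless *otherwise.*

Thus $(v,w)$ is $s$-useful exactly if some path from $s$ to $v$ avoids $w$.

These notions were studied by Biedl, Brejová and Vinař [BBV00]. They observed that testing usefulness is NP-complete, and proved that all $s$-useless edges can be found in $O(m\log n)$ time (their Theorem 8). Their algorithm makes three traversals. The first classifies the edges by depth-first search. The second computes "detour" values with dynamic trees, using a formula that involves nearest common ancestors. The third tests the back edges with interval trees.

The theorem also follows from work on dominators, because $(v,w)$ is $s$-useless exactly if $w$ dominates $v$. This moves the work into the dominator algorithm. Lengauer and Tarjan [LT79] prove a formula for semidominators, derive dominators from semidominators, and rely on an amortized analysis of path compression. Fraczak et al. [FGMT13] need only disjoint set union, but must show that a sequence of graph transformations preserves dominators. Linear time is possible with more machinery [AHLT99, BGK+08].

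The proof in Section 2 uses none of these results. It keeps one label per vertex, defined directly by paths in $G$. One lemma reads the answer off the labels, and a second updates them. Each is proved by cutting a path at one place. There are no edge types, common ancestors, minima along tree paths or amortized bounds.

The closest earlier work is the semidominator phase of [LT79]. Our number $d_w$ is the semidominator of $w\ne s$, and we process the vertices in the same order. The exposition [Mas20] explains that phase with the white-path property of depth-first search, which we use too. Lee and Fan [LF26] evaluate the formula of [LT79] with heavy paths and a segment tree, in $O(\log^2 n)$ time per query. Admitting intermediate vertices one at a time is the idea of Floyd and Warshall [Flo62, War62], and treating subtrees as intervals is folklore. Our contribution is to combine these ideas so that neither the formula nor a subsequent phase is needed.

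Section 3 is independent of Section 2 and reproves the planar result (Theorem 15 of [BBV00]). Section 4 lists open problems.

## 2 Finding $s$-useless edges

### 2.1 Storing labels

We need an array of labels, indexed by $1,\dots,n$, in which $x$ initially has label $x$. It must support two operations:

- **Get($x$)** returns the label of $x$.
- **Lower($a,b,d$)** replaces the label of each $x\in[a,b]$ by the minimum of that label and $d$.

A standard segment tree does both in $O(\log n)$ time, as follows. Build, in $O(n)$ time, a fixed balanced binary tree with leaves $1,\dots,n$ in this order. Store $x$ at leaf $x$ and $\infty$ at every other node. The label of $x$ is the smallest number stored on the path from leaf $x$ to the root, so Get scans this path.

Lower starts at the root. If no leaf below the current node is in $[a,b]$, it returns. If all are, it replaces the number at the node by its minimum with $d$ and returns. Otherwise it recurses in both children. In this last case $a$ or $b$ is below the node, so it occurs at most twice per level.

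### 2.2 Numbering the vertices

Run a depth-first search from $s$. Edges whose tail is not reached lie on no path from $s$. We report them as $s$-useless and delete them, along with the unreached vertices. From now on $n$ counts the remaining vertices, which we name $1,\dots,n$ in order of discovery.

Then $s=1$, numbers increase along tree edges, and the descendants of $w$ (including $w$) form an interval $[w,last(w)]$. Here $last(w)$ is the largest number assigned by the time the search retreats from $w$. The white-path property reads:

$$\text{there is a path from } w \text{ to } x \text{ using only vertices} \ge w \iff x\in[w,last(w)]. \tag{1}$$

For "$\Leftarrow$", take the tree path. For "$\Rightarrow$", note that when the search retreats from $w$, it has examined all edges out of descendants of $w$. None of them therefore leads to a vertex greater than $last(w)$, and a path can leave the interval only by going below $w$.

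### 2.3 The labels

**Definition 2** *For $0\le k\le n$, a* $k$-path *is a path in which every vertex after the first is greater than $k$. Let $low_k(x)$ be the smallest vertex from which there is a $k$-path to $x$.*

A single vertex is always a $k$-path, so $low_k(x)$ is defined. There are no other $n$-paths, so $low_n(x)=x$.

**Lemma 3** *An edge $(v,w)$ is $s$-useful if and only if $low_w(v)<w$.*

**Proof:** Suppose that a path from $s$ to $v$ avoids $w$. Then $s=1<w$, so the path has a last vertex that is smaller than $w$. From there on it is a $w$-path, and hence $low_w(v)<w$.

Conversely, a $w$-path from a vertex $u<w$ to $v$ avoids $w$. So does the tree path from $s$ to $u$, whose vertices are at most $u$. Together they form a path from $s$ to $v$ that avoids $w$. $\square$

**Lemma 4** *For a vertex $w$, let $d_w=\min\{low_w(v):(v,w)\in E\}$, where $\min\emptyset=\infty$. Then*

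$$low_{w-1}(x)=\begin{cases}\min\{low_w(x),\,d_w\} & \text{if } x\in[w,last(w)],\\ low_w(x) & \text{otherwise.}\end{cases}$$

**Proof:** The $(w-1)$-paths to $x$ that use no edge into $w$ are exactly the $w$-paths to $x$. Cut any other $(w-1)$-path to $x$ at its first edge into $w$. This gives

- a $w$-path to some vertex $v$,
- an edge $(v,w)$, and
- a path from $w$ to $x$ using only vertices $\ge w$.

Conversely, any three such pieces form a $(w-1)$-path to $x$. By (1), the third piece exists exactly if $x\in[w,last(w)]$. The smallest starting vertex over all choices of the first two pieces is $d_w$. $\square$

### 2.4 The algorithm

Figure 1 applies the two lemmas for $w=n,\dots,1$.

```
Run a depth-first search from s as in Section 2.2
Give each vertex x the label x
For w = n, n-1, ..., 1 do
    d ← ∞
    For each edge (v,w) do
        If Get(v) ≥ w then report (v,w) as s-useless
        d ← min(d, Get(v))
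    Lower(w, last(w), d)
```

Figure 1: Finding all $s$-useless edges.

**Theorem 5** *In any directed graph, the algorithm of Figure 1 finds all $s$-useless edges in $O(m\log n)$ time.*

**Proof:** At the start of round $w$, each vertex $x$ has label $low_w(x)$. This holds for $w=n$, and Lemma 4 carries it from each round to the next. By Lemma 3, round $w$ therefore reports exactly the $s$-useless edges into $w$. Apart from linear work, the algorithm makes at most $2m$ calls to Get and $n$ calls to Lower, each taking $O(\log n)$ time. $\square$

## 3 Testing an edge in a planar graph

Now assume that $G$ is given with a planar embedding in which $t$ is on the outer face and no simple directed cycle is clockwise. As in [BBV00], we take $m=O(n)$. We want to decide whether a given edge $e=(v,w)$ is useful. If $v=w$ or $v=t$ it is not, so we exclude these cases.

The test in [BBV00] finds a rightmost cycle through $e$ and analyzes the order of its entrances and exits. We instead find a rightmost path from $e$ to $t$, and show that it is always a safe choice for the second half of the desired path. Such extremal paths are a standard tool for planar flows [BK09], and Theorem 1 of [BH13] is a related non-crossing statement. Fakcharoenphol, Laekhanukit and Sukprasert [FLS17] find all useless edges in linear time after a flow-preserving transformation of the network, with a considerably longer argument.

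For a simple path $P$, let $P[a,b]$ be its part from $a$ to $b$, including both ends. An edge $(y,z)$ *leaves $P$ to the right* at an interior vertex $y$ if, going counter-clockwise around $y$ from the incoming edge of $P$, we meet $(y,z)$ before the outgoing edge of $P$.

Start a depth-first search by visiting $v$ and traversing $e$. At each later vertex, try the outgoing edges in counter-clockwise order from the edge of arrival; this is called a *right-first search*. Stop on reaching $t$ or on retreating from $w$. In the latter case no path from $w$ to $t$ avoids $v$, so $e$ is useless. In the former case the stack holds a simple path $R$ from $v$ to $t$ that begins with $e$.

**Lemma 6** *If $(y,z)$ leaves $R$ to the right, then every path from $z$ to $t$ meets $R[v,y]$.*

**Proof:** Consider the moment just before the search leaves $y$ along $R$. The stack is $R[v,y]$, vertex $z$ has been visited, and $t$ has not. Any path from $z$ to $t$ thus has an edge from a visited vertex to an unvisited one. The search cannot yet have retreated from the tail of this edge, so the tail is on the stack. $\square$

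**Lemma 7** *Edge $e$ is useful if and only if some path from $s$ to $v$ avoids $R[w,t]$.*

**Proof:** If there is such a path, choose a simple one and append $R$. This shows that $e$ is useful.

Conversely, let $P$ be a simple path from $s$ to $t$ through $e$. We claim that $P[s,v]$ avoids $R[w,t]$. If not, let $x$ be the first vertex of $R[w,t]$ on $P[s,v]$. Since $P$ and $R$ are simple, $x\notin\{v,w,t\}$. Hence $C=R[v,x]\cup P[x,v]$ is a simple cycle that contains $w$ but not $t$. By the assumptions on the embedding, $t$ lies outside $C$, and the outside of $C$ is on its right.

Let $y$ be the last vertex of $P[w,t]$ on $C$, and let $(y,z)$ be the next edge of $P$. The path $P[y,t]$ touches $C$ only at $y$ and ends outside $C$, so $(y,z)$ lies on the right of $C$. Since $P$ is simple, $y\notin P[x,v]$. Thus $y$ is an interior vertex of $R[v,x]$, and $(y,z)$ leaves $R$ to the right. But $P[z,t]$ avoids $C$, which contains $R[v,y]$. This contradicts Lemma 6. $\square$

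One search finds $R$, and a second tests the condition of Lemma 7. This proves:

**Theorem 8** *Given a planar embedding with $t$ on the outer face and no clockwise cycles, two graph searches decide in $O(n)$ time whether a given edge is useless.*

## 4 Conclusion

We have reproved both theorems of [BBV00] with the same hypotheses and time bounds. Two questions about simplicity remain:

- Dominator algorithms find all $s$-useless edges in linear time. Does this bound have a proof as short as the one in Section 2?
- For the embeddings of Section 3, can the searches for different edges share their work, so as to give a short proof of the result of [FLS17]?
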